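\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\Tf}{T_{\mathrm F}}
\newcommand{\Tc}{T_{\mathrm C}}
\newcommand{\DL}{\mathrm{EDD}_{\mathrm L}}
\newcommand{\DP}{\mathrm{EDD}_{\mathrm P}}
\newcommand{\kl}{\operatorname{kl}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf Minimax Change-Point Detection for Mutually Exciting Point Processes by Forgetting the Past}
\author{Claude}
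\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax delay of sequential change-point detection in stable Hawkes networks. Suppose that the average run length must be at least $\gamma$ and that $d$ post-change influence parameters are unknown. If the kernels have a decreasing majorant with finite mean, the optimal delay is $(\log\gamma+\frac d2\log\log\gamma)/I+O(1)$ under both Lorden's and Pollak's criteria, where $I$ is the Kullback--Leibler rate. For heavier tails the remainder is a truncated mean of the majorant, which is $o(\log\gamma)$ and cannot be improved in general. The optimum is attained by a new ``forgetful'' CUSUM procedure, whose mean memory and mean work per unit time before the change do not grow with $\gamma$. We also settle the conjecture of Wang, Xie, Xie, Cuozzo and Mak on the worst-case delay of the exact CUSUM. It holds for all networks if and only if the kernel has bounded mean residual life. For every other kernel, including every power law, the exact CUSUM can miss the optimal delay by an arbitrarily large factor. Truncating the kernel at a fixed width can lose an unbounded factor even for exponential kernels.
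\end{abstract}

\section{Introduction}

Event data from networks often come in cascades, with each event raising the chance of further events nearby. Hawkes processes \citep{hawkes} describe this through an intensity that adds up the influence of all past events. How long the influence lasts depends on the application. Exponential kernels are common for neural spike trains, whereas aftershock rates decay like a power of time \citep{ogata}. In general the process has infinite memory and no finite-dimensional Markov state.

When such a network is monitored online, one wants to detect a change in its influence parameters quickly while keeping false alarms rare. Two questions then arise. What is the smallest possible delay? How much of the past must be stored to achieve it?

\citet{wang} developed a CUSUM procedure for this problem when the post-change network is known, along with a version that saves memory by truncating the kernels. For the exact procedure with threshold $b$, they proved that the mean number of events before a false alarm is at least of order $e^b$. They conjectured that its delay is at most $(1+o(1))b/I$ for every change-point and every history (their Remark B.1), and outlined an argument for one node with a compactly supported kernel. They did not give a lower bound on the delay or a guarantee for the truncated version. For unknown post-change networks, \citet{li} proposed a generalized likelihood ratio chart. \citet{zhou} recently analyzed a score-based CUSUM for spatio-temporal data.

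The general theory does not answer these questions. For independent data CUSUM is minimax \citep{lorden,moustakides}, and the second-order cost of an unknown parameter is understood \citep{ps,pollak78,lp}. \citet{elkaroui} prove exact optimality for a proportional change of intensity, with delay counted in events. First-order results for dependent or non-stationary data are due to \citet{bansal}, \citet{lai} and \citet{liang}. Lai's conditions are uniform over histories, and our results imply that they fail for Hawkes networks with heavy-tailed kernels. \citet{pt15,pt18} avoid such conditions by modifying the criterion, and their results are also of first order. The higher-order theory of \citet{fuh} treats finite hidden Markov models through Markov renewal theory. We know of no earlier second-order minimax result for changes in the influence parameters of a Hawkes process.

In this paper we find the minimax delay up to an additive constant for kernels with finite mean, and up to a remainder of optimal order for heavier tails. The post-change network may be known or unknown. The optimal procedure forgets: each candidate change-point is tested as if the process had started there under \emph{both} hypotheses, and is dropped once it looks unpromising. Before the change it stores a bounded number of events on average, even for kernels with infinite mean. We then characterize the kernels for which the conjecture of \citet{wang} holds, and show that both the exact and the truncated CUSUM can be far from optimal. The analysis rests on a first-passage estimate that needs no Markov or regenerative structure, and on an elementary inequality for likelihood ratios at the alarm time.

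Section~\ref{sec:prelim} gives the background. Section~\ref{sec:method} presents the procedure and the minimax theorem. Section~\ref{sec:alt} treats the exact and truncated CUSUM, and Section~\ref{sec:concl} concludes. All proofs are in the supplementary material that follows the references.

\section{Preliminaries}\label{sec:prelim}

\subsection{Network Point Processes}

There are $D$ nodes. Let $N^i$ count the events on node $i$, let $N(s,t]$ be the total number of events in $(s,t]$, and let $\HH_t$ be the history up to time $t$. Fix base intensities $\mu_i>0$ and probability densities $\varphi_{ij}$ on $[0,\infty)$. For a nonnegative matrix $A=(\alpha_{ij})$ and a starting time $a$, put
\[
\lambda_i^{A,a}(t)=\mu_i+\sum_j\alpha_{ij}\int_{(a,t)}\varphi_{ij}(t-s)\,dN^j_s .
\]
This is the intensity of the Hawkes network with influence matrix $A$ started empty at time $a$. We call $A$ \emph{stable} if its spectral radius is less than one.

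Our only assumption on the kernels is that $\varphi_{ij}\le\psi$ for a bounded, nonincreasing, integrable function $\psi$. The length of the memory is measured by
\[
r(u)=1+\int_0^\infty\min(s,u)\,\psi(s)\,ds .
\]
This function is increasing and concave, and $r(u)=o(u)$. It is bounded if $\int s\psi(s)\,ds<\infty$. For power-law kernels of order $t^{-1-p}$, it is bounded when $p>1$ and of order $u^{1-p}$ when $0<p<1$.

\subsection{Information Rate}

Write $\kl(a,c)=a\log(a/c)-a+c$. For stable matrices $A\ne A_0$, the Kullback--Leibler rate is
\[
I=I(A)=\sum_i\bar\E\,\kl\big(\lambda_i^{A,-\infty}(0),\lambda_i^{A_0,-\infty}(0)\big),
\]
where $\bar\E$ refers to the stationary network with matrix $A$. It is positive and finite, and it is the almost sure growth rate of the log-likelihood ratio (Section~\ref{app:cluster}).

\section{Proposed Detection Framework}\label{sec:method}

\subsection{Problem Set-up}

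We use the model of \citet{wang}, with constant base intensities. The pre-change matrix $A_0$ is stable and known. Under $\PP_\infty$ the intensity is $\lambda^{A_0,0}$ at all times. Under $\PP_{\kappa,A}$ it is $\lambda^{A_0,0}$ up to the change-point $\kappa\ge0$ and $\lambda^{A,\kappa}$ afterwards.

A procedure is a stopping time $T$, possibly randomized. Its average run length (ARL) is $\E_\infty T$. Its expected detection delays in the sense of \citet{pollak85} and \citet{lorden} are
\begin{align*}
\DP(T;A)&=\sup_\kappa\E_{\kappa,A}[T-\kappa\mid T>\kappa],\\
\DL(T;A)&=\sup_\kappa\operatorname{ess\,sup}\E_{\kappa,A}[(T-\kappa)^+\mid\HH_\kappa].
\end{align*}
Always $\DP\le\DL$. We prove lower bounds for the first and upper bounds for the second.

A \emph{$d$-box} $\Theta$ is a set of matrices in which $d$ \emph{free} entries range over nondegenerate compact intervals of $(0,\infty)$ and the other entries are fixed. We require that all its members be stable and different from $A_0$. The case $d=0$ is a known post-change network.

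\subsection{A Forgetful CUSUM Statistic}

We update on a grid, and choose the unit of time so that the grid size is one. For a candidate change-point $k\in\{0,1,\dots\}$ and an integer $n>k$, define
\begin{equation}\label{eq:fresh}
\ell^\circ_{n,k}(A)=\sum_i\int_{(k,n]}\log\frac{\lambda_i^{A,k}}{\lambda_i^{A_0,k}}\,dN^i-\sum_i\int_k^n\big(\lambda_i^{A,k}-\lambda_i^{A_0,k}\big)\,dt .
\end{equation}
The true log-likelihood ratio has $\lambda^{A_0,0}$ in place of $\lambda^{A_0,k}$. The statistic \eqref{eq:fresh} deliberately omits all events before $k$. Given a probability measure $\pi$ on nonnegative matrices, put
\[
Z_{n,k}=\log\int e^{\ell^\circ_{n,k}(A)}\,\pi(dA).
\]
Fix $K\ge1$. Candidate $k$ is \emph{live} at time $n$ if
\begin{equation}\label{eq:live}
N(k,k+u]\le Ku\quad\text{and}\quad Z_{k+u,k}\ge u/K-K\qquad\text{for }u=1,\dots,n-k .
\end{equation}
The stopping time is
\[
\Tf=\inf\{n:\ Z_{n,k}\ge b\text{ for some $k$ that is live at time }n\}.
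\]
Running one-sided tests from every starting point goes back to \citet{page} and \citet{lorden}, and mixing over the alternative is also classical \citep{ps,lai}. What is specific here is the omitted history together with the rule \eqref{eq:live}. Its first condition prevents a burst caused by forgotten events from raising an alarm. Its second condition keeps the memory small.

\begin{algorithm}[htbp]
\textbf{Input:} $A_0$, prior $\pi$, constant $K$, threshold $b$\;
Initialization: $\mathcal L\leftarrow\emptyset$\;
\For{$n=1,2,\dots$}{
add $n-1$ to $\mathcal L$ and read the events in $(n-1,n]$\;
remove each $k\in\mathcal L$ with $N(k,n]>K(n-k)$\;
compute $Z_{n,k}$ for $k\in\mathcal L$, and remove $k$ if $Z_{n,k}<(n-k)/K-K$\;
\lIf{$Z_{n,k}\ge b$ for some $k\in\mathcal L$}{stop and output $\Tf=n$}
erase the events up to time $\min(\mathcal L\cup\{n\})$\;
}
\caption{Forgetful CUSUM for Hawkes networks}\label{alg}
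\end{algorithm}

We say that $\pi$ \emph{covers} a $d$-box $\Theta$ if it dominates a positive multiple of $d$-dimensional Lebesgue measure on the set obtained by slightly enlarging each interval of $\Theta$ at both ends. A known post-change matrix is covered by its point mass. When the post-change topology is unknown, one can take
\begin{equation}\label{eq:prior}
\pi=\bigotimes_{i,j}\tfrac13\big(\delta_{\alpha_{ij,0}}+\delta_0+\mathrm{Exp}(1)\big).
\end{equation}
Every stable $A\ne A_0$ lies in a $d$-box covered by \eqref{eq:prior}, where $d$ is the number of entries that change to a new positive value.

The function $e^{\ell^\circ_{n,k}(A)}$ is a polynomial in $A$ of degree $N(k,n]$ times the exponential of an affine function. So for both priors and fixed $D$, computing $Z_{n,k}$ exactly takes a number of operations polynomial in $N(k,n]$. Here an evaluation of a kernel or of its integral counts as one operation.

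\subsection{Minimax Optimality}

Below, $b\ge2$, and $C$ denotes constants that do not depend on $b$ or $\gamma$.

\begin{theorem}[ARL and memory]\label{thm:arl}
For every $\pi$ and $K$,
\[
\E_\infty\Tf\ge e^{\,b-Cr(b)} .
\]
At any time $n$, the $\PP_\infty$-probability that some live candidate has age at least $u$ is at most $Ce^{-u/(2K)}$. Before the alarm, Algorithm~\ref{alg} never retains more than $K^2(b+K)$ events from one update to the next.
\end{theorem}

A live candidate of age $u$ involves at most $Ku$ events. Hence, for the two priors above, the mean memory and the mean work per update under $\PP_\infty$ are bounded uniformly in $n$ and $b$.

\begin{theorem}[Delay]\label{thm:edd}
Let $\pi$ cover a $d$-box $\Theta$. There is $K_0$ such that, for each $K\ge K_0$ and all $A\in\Theta$,
\[
\DL(\Tf;A)\le\frac{b+\frac d2\log b}{I(A)}+Cr(b).
\]
\end{theorem}

Write
\[
\mathcal D_\gamma(A)=\frac{\log\gamma+\frac d2\log\log\gamma}{I(A)} .
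\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\Theta$ be a $d$-box. For all large $\gamma$, every procedure with $\E_\infty T\ge\gamma$ satisfies
\[
\sup_{A\in\Theta}\{\DP(T;A)-\mathcal D_\gamma(A)\}\ge-Cr(\log\gamma).
\]
\end{theorem}

This bound applies to procedures that run in continuous time and keep the whole history. Taking $b=\log\gamma+2Cr(\log\gamma)$, with $C$ from Theorem~\ref{thm:arl}, gives our main result.

\begin{corollary}[Minimax delay]\label{cor}
For every $d$-box $\Theta$, and with $\mathrm{EDD}$ equal to either $\DP$ or $\DL$,
\[
\inf_{T:\ \E_\infty T\ge\gamma}\ \sup_{A\in\Theta}\{\mathrm{EDD}(T;A)-\mathcal D_\gamma(A)\}=O\big(r(\log\gamma)\big)\qquad(\gamma\to\infty).
\]
The forgetful CUSUM attains this bound. It is therefore first-order minimax for all kernels, and minimax up to an additive constant when $\int s\psi(s)\,ds<\infty$.
\end{corollary}

The remainder cannot be replaced by a constant when the mean is infinite.

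\begin{proposition}\label{prop:sharp}
Let $D=2$, $\mu=(1,1)$ and $A_0=0$, and let $A$ have the single nonzero entry $\alpha_{21}=1/2$. Let the kernel be $p(1+t)^{-1-p}$ with $0<p<1$. Under either criterion, the minimax delay for this known $A$ exceeds $(\log\gamma)/I$ by an amount of exact order $(\log\gamma)^{1-p}$.
\end{proposition}

\begin{remark}[Removing the constant $K$]\label{rem:K}
Let each candidate draw its own $K$ independently, from a law on $\{1,2,\dots\}$ with positive and rapidly decreasing weights, and use a threshold suited to that $K$. With the prior \eqref{eq:prior}, this single procedure has ARL at least $\gamma$ and bounded mean memory and work. Its delay is at most $\mathcal D_\gamma(A)+O(r(\log\gamma))$ for \emph{every} stable $A\ne A_0$, with $d$ the number of entries that take a new positive value. The details are at the end of Section~\ref{app:edd}.
\end{remark}

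\section{Alternative Detection Procedures}\label{sec:alt}

We now examine the two procedures of \citet{wang}. Both are given the true post-change matrix $A$.

\subsection{Exact CUSUM}

Let $\ell_{t,\tau}$ be the log-likelihood ratio of $\PP_{\tau,A}$ to $\PP_\infty$ on $\HH_t$. The exact CUSUM stops at
\[
\Tc=\inf\{n\in\mathbb N:\ \sup_{\tau<n}\ell_{n,\tau}>b\}.
\]
Their conjecture, with its bound uniform over change-points and histories, is that $\DL(\Tc;A)\le(1+o(1))b/I$. For a kernel $\varphi$ with tail $\bar\Phi(s)=\int_s^\infty\varphi$, consider the condition
\begin{equation}\label{eq:mrl}
\text{there is $t_0$ such that }\bar\Phi(s+t_0)\le\tfrac12\bar\Phi(s)\text{ for all }s\ge0 .
\end{equation}
It says that the mean residual life $\int_s^\infty\bar\Phi/\bar\Phi(s)$ is bounded. It holds for exponential and compactly supported kernels. It fails for every kernel without an exponential moment.

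\begin{theorem}[Worst-case delay of CUSUM]\label{thm:cusum}
\leavevmode
\begin{enumerate}
\item[(a)] If every kernel satisfies \eqref{eq:mrl}, then $\DL(\Tc;A)\le b/I+Cr(b)$ for all stable $A\ne A_0$.
\item[(b)] Suppose that $\varphi$ violates \eqref{eq:mrl}. For every $M$ there is a three-node network, with all kernels equal to $\varphi$ and with stable $A_0$ and $A$, such that for all large $b$,
\[
\DL(\Tc;A)\ge M\,\frac{\max(b,\ \log\E_\infty\Tc)}{I}.
\]
\end{enumerate}
\end{theorem}

In case (b), Corollary~\ref{cor} shows that the exact CUSUM is not even first-order minimax. The cause is an old burst of events. Under a heavy-tailed kernel, such a burst raises the null intensity by an almost constant amount for a long time. The likelihood ratio then attributes the activity of a new edge to the old burst. These histories are rare, but Lorden's criterion takes the worst one. The forgetful statistic does not see them.

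\subsection{Truncated CUSUM}

Let $T_B$ be defined like $\Tc$, but with each kernel in the statistic set to zero beyond a fixed lag $B>0$. The data still follow the untruncated model. This way of forgetting has a different defect: the offspring of a forgotten burst can look like a change.

\begin{theorem}[Cost of truncation]\label{thm:trunc}
There is a stable two-node model with kernel $e^{-t}$ such that, for every fixed $B$ and all large $b$,
\[
\log\E_\infty T_B\le Cb/\log b\qquad\text{and}\qquad\E_{0,A}T_B\ge b/C .
\]
Hence, when $T_B$ is calibrated to have ARL at least $\gamma$, its delay is at least of order $\log\gamma\,\log\log\gamma$ under both criteria.
\end{theorem}

\section{Conclusion and Discussions}\label{sec:concl}

We have found the minimax delay for a change in the influence matrix of a stable Hawkes network, and attained it with bounded mean memory. Keeping the whole past can slow detection, and cutting it at a fixed lag can inflate false alarms. Forgetting at the candidate change-point, together with a bound on the event count, avoids both effects.

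The results have several limits. They are asymptotic in $\gamma$ for a fixed network, and we have not studied finite-sample performance. The dependence of the constants on $D$ is not tracked, and the exact mixture \eqref{eq:prior} is costly for large $D$. The $\log\log\gamma$ term is informative only if $r(u)=o(\log u)$. Finally, as in \citet{wang}, events before the change stop exciting the network after it. Models in which their influence persists, and unstable post-change networks, are not covered.

\begin{thebibliography}{99}\small
\bibitem[Bansal and Papantoni-Kazakos(1986)]{bansal} Bansal, R. K. and Papantoni-Kazakos, P. (1986). An algorithm for detecting a change in a stochastic process. \emph{IEEE Trans. Inform. Theory}, 32:227--235.
\bibitem[Clarke and Barron(1990)]{cb} Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. \emph{IEEE Trans. Inform. Theory}, 36:453--471.
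\bibitem[El Karoui et al.(2017)]{elkaroui} El Karoui, N., Loisel, S., and Salhi, Y. (2017). Minimax optimality in robust detection of a disorder time in doubly-stochastic Poisson processes. \emph{Ann. Appl. Probab.}, 27:2515--2538.
\bibitem[Fuh(2004)]{fuh} Fuh, C.-D. (2004). Asymptotic operating characteristics of an optimal change point detection in hidden Markov models. \emph{Ann. Statist.}, 32:2305--2339.
\bibitem[Hawkes(1971)]{hawkes} Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika}, 58:83--90.
\bibitem[Hawkes and Oakes(1974)]{ho} Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.}, 11:493--503.
\bibitem[Lai(1998)]{lai} Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory}, 44:2917--2929.
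\bibitem[Li et al.(2017)]{li} Li, S., Xie, Y., Farajtabar, M., Verma, A., and Song, L. (2017). Detecting changes in dynamic events over networks. \emph{IEEE Trans. Signal Inform. Process. Netw.}, 3:346--359.
\bibitem[Liang et al.(2021)]{liang} Liang, Y., Tartakovsky, A. G., and Veeravalli, V. V. (2021). Quickest change detection with non-stationary post-change observations. arXiv:2110.01581.
\bibitem[Lorden(1971)]{lorden} Lorden, G. (1971). Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.}, 42:1897--1908.
\bibitem[Lorden and Pollak(2008)]{lp} Lorden, G. and Pollak, M. (2008). Sequential change-point detection procedures that are nearly optimal and computationally simple. \emph{Sequential Anal.}, 27:476--512.
\bibitem[Moustakides(1986)]{moustakides} Moustakides, G. V. (1986). Optimal stopping times for detecting changes in distributions. \emph{Ann. Statist.}, 14:1379--1387.
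\bibitem[Ogata(1988)]{ogata} Ogata, Y. (1988). Statistical models for earthquake occurrences and residual analysis for point processes. \emph{J. Amer. Statist. Assoc.}, 83:9--27.
\bibitem[Page(1954)]{page} Page, E. S. (1954). Continuous inspection schemes. \emph{Biometrika}, 41:100--115.
\bibitem[Pergamenchtchikov and Tartakovsky(2015)]{pt15} Pergamenchtchikov, S. and Tartakovsky, A. G. (2015). Asymptotically optimal pointwise and minimax quickest change-point detection for dependent data. arXiv:1510.02903.
\bibitem[Pergamenchtchikov and Tartakovsky(2018)]{pt18} Pergamenchtchikov, S. and Tartakovsky, A. G. (2018). Asymptotically optimal pointwise and minimax change-point detection for general stochastic models with a composite post-change hypothesis. arXiv:1807.09613.
\bibitem[Pollak(1978)]{pollak78} Pollak, M. (1978). Optimality and almost optimality of mixture stopping rules. \emph{Ann. Statist.}, 6:910--916.
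\bibitem[Pollak(1985)]{pollak85} Pollak, M. (1985). Optimal detection of a change in distribution. \emph{Ann. Statist.}, 13:206--227.
\bibitem[Pollak and Siegmund(1975)]{ps} Pollak, M. and Siegmund, D. (1975). Approximations to the expected sample size of certain sequential tests. \emph{Ann. Statist.}, 3:1267--1282.
\bibitem[Pollak and Tartakovsky(2009)]{pot} Pollak, M. and Tartakovsky, A. G. (2009). Optimality properties of the Shiryaev--Roberts procedure. \emph{Statist. Sinica}, 19:1729--1739.
\bibitem[Reynaud-Bouret and Roy(2007)]{rr} Reynaud-Bouret, P. and Roy, E. (2007). Some non asymptotic tail estimates for Hawkes processes. \emph{Bull. Belg. Math. Soc. Simon Stevin}, 13:883--896.
\bibitem[Wang et al.(2021)]{wang} Wang, H., Xie, L., Xie, Y., Cuozzo, A., and Mak, S. (2021). Sequential change-point detection for mutually exciting point processes. arXiv:2102.05724.
\bibitem[Zhou et al.(2026)]{zhou} Zhou, W., Xie, L., and Zhu, S. (2026). Score-based change-point detection and region localization for spatio-temporal point processes. arXiv:2602.04798.
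\end{thebibliography}

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\appendix

\section{Cluster Estimates}\label{app:cluster}

Constants $C,c>0$ may depend on the model, on $\Theta$ and $\pi$, and on a moment order $q\ge2$. They may depend on $K$ once it has been fixed. They never depend on $b$, $\gamma$, $\kappa$, the history, or the particular $A\in\Theta$. A variable has \emph{bounded moments} if each of its moments is bounded by such a constant.

Replace $\psi(s)$ by $\psi((s-1)^+)$. This changes $r$ by at most a constant factor. Put $\bar\psi(s)=\int_s^\infty\psi$, so that $r(u)=1+\int_0^u\bar\psi$. For a configuration $N$ and an integer $k$, define
\[
x_{ij}(t)=\int_{s<t}\varphi_{ij}(t-s)\,dN^j_s,\qquad y_k(N)=\sum_{v\le k}\psi(k-v).
\]
Sums over $v$ run over event times. For $t\in(k-1,k]$ we have $x_{ij}(t)\le y_k$, and also $N(k-1,k]\le Cy_k$.

We often use \emph{summation by parts} in two forms. Let $f\ge0$ be nonincreasing. If a measure gives mass at most $a+cs$ to each interval $[0,s)$, then the integral of $f$ against it is at most $af(0)+c\int_0^\infty f$. If $a_1+\dots+a_j\le cj$ for all $j\le u$, then $\sum_{j\le u}a_jf(j)\le c\sum_{j\le u}f(j)$.

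A stable network is a Poisson cluster process \citep{ho}. Immigrants arrive on node $j$ at rate $\mu_j$. Each event on $j$ has a Poisson$(\alpha_{ij})$ number of children on $i$, at lags with density $\varphi_{ij}$. Given a history, the future has the same form with immigration rate $\mu+g$, where $g$ is the excitation due to that history. A network started empty is contained in the stationary one. Clusters for all $A\in\Theta$ can be coupled inside those of the entrywise largest member of $\Theta$, which makes our bounds uniform. The use of clusters for tail estimates follows \citet{rr}.

The cluster size $S$ is the total progeny of a subcritical Poisson branching process. So $\E e^{2\theta S}<\infty$ for some $\theta>0$, which we choose common to $A_0$ and $\Theta$. The exponential formula for Poisson processes, and $e^z-1\le ze^{\theta S}$ for $0\le z\le\theta S$, give
\begin{equation}\label{eq:exp}
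\E\exp\sum_vw(v)\le\exp\Big(C_0\int w\Big)\qquad\text{for measurable }w:\mathbb R\to[0,\theta].
\end{equation}
This holds for stationary networks and for networks started empty. In particular $y_k$ has bounded moments.

Put $\nu=C_0+2/\theta$. Then $\PP(N(n-L,n]>\nu L)\le e^{-2L}$. For $R\ge1$, call the history at time $m$ \emph{$R$-regular} if $N(m-s,m]\le\nu(s+R)$ for all $s>0$. In that case $y_m\le CR$. Let $R_n-1$ be the largest integer $L\ge1$ with $N(n-L,n]>\nu L$, or zero if there is none. The history at $n$ is $R_n$-regular, and $R_n$ has an exponential tail.

Let $F_k(N)$, $k\in\mathbb Z$, be the time shifts of one functional of the events up to time $k$. Call $F$ \emph{tame} if it vanishes on the empty configuration and
\begin{equation}\label{eq:tame}
|F_k(N+N')-F_k(N)|\le C\,y_k(N')\,\big(1+y_k(N+N')\big).
\end{equation}
Any functional of the form
\[
\sum_i\int_{(k-1,k]}f_i(x(t))\,dN^i_t+\int_{k-1}^kf_0(x(t))\,dt,
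\]
with Lipschitz $f_0,\dots,f_D$ and $f_0(0)=0$, is tame. If $F$ is tame, so are $|F|$ and $\min(F,M)$ for $M>0$. Write $\bar F=\bar\E F_1$.

\begin{lemma}\label{lem:conc}
Let $F$ be tame. Suppose that the network evolves with matrix $A\in\Theta$ from a given $R$-regular history at the integer time $m$. Then $\Sigma=F_{m+1}+\dots+F_{m+u}$ satisfies
\[
|\E\Sigma-u\bar F|\le C\big(R^2+r(u)\big),\qquad\|\Sigma-\E\Sigma\|_q\le CR^2\sqrt u .
\]
\end{lemma}

\begin{proof}
Take $m=0$, call the history $H$, and put $G(s)=R\psi(s)+\bar\psi(s)$. Summation by parts gives $g_j\le CG$ and $y_k(H)\le CG(k)$. The future is the independent sum of a network $N^\circ$ started empty and a cluster process $N'$ with immigration rate $g$.

Let $\eta_k^j(s)$ be the contribution to $y_k$ of a cluster founded on node $j$ at time $s$. It vanishes for $s>k$. Also $\sum_k\eta_k^j(s)\le CS$ and $\int\E\eta^j_k(s)\,ds\le C$. The mean of $y_k(N')$ is $\sum_j\int g_j\E\eta^j_k$, and its variance is $\sum_j\int g_j\E(\eta^j_k)^2$. By Cauchy--Schwarz, its squared mean is at most $C\sum_j\int g_j^2\E\eta_k^j$. So $y'_k=y_k(H+N')$ satisfies
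\[
\sum_{k=1}^u\E\big(y_k'+y_k'^2\big)\le C\int_0^u(G+G^2)\le C\big(R^2+r(u)\big).
\]
By \eqref{eq:tame} and independence, $\E\Sigma$ is within $C(R^2+r(u))$ of $\E\sum_{k=1}^uF_k(N^\circ)$. Averaging this statement over a stationary history shows that the latter is within $Cr(u)$ of $u\bar F$. This proves the first bound.

For $1\le l\le u$, let $\mathcal B_l$ consist of the clusters founded in $(l-1,l]$. These blocks are independent. The immigration rate is at most $CR$, so the number of events $|\mathcal B_l|$ and each $y_k$ have $L^q$ norm at most $CR$, for every $q$. Deleting $\mathcal B_l$ changes $\Sigma$ by an amount $\Delta_l$ with
\[
|\Delta_l|\le C\sum_ky_k(\mathcal B_l)\big(1+y_k(\mathcal B_l)+y_k(\text{rest})\big),\qquad\sum_ky_k(\mathcal B_l)\le C|\mathcal B_l| .
\]
Conditioning on $\mathcal B_l$ and using Minkowski's inequality gives $\|\Delta_l\|_q\le CR^2$. The $l$th difference of the Doob martingale of $\Sigma$ along the blocks has norm at most $2\|\Delta_l\|_q$. Burkholder's inequality gives the second bound.
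\end{proof}

By the \emph{post-change process} we mean the network with matrix $A\in\Theta$ started empty at some time in $(-1,0]$. Apply Lemma~\ref{lem:conc} at time $0$, followed by Markov's inequality and a union bound. For every tame $F$, $\varepsilon>0$ and $q$, this gives
\begin{equation}\label{eq:lln}
\PP\Big(\sup_{m\ge n}\Big|\frac1m\sum_{k=1}^mF_k-\bar F\Big|>\varepsilon\Big)\le C_\varepsilon n^{-q}.
\end{equation}
Let $\xi_k(N)$ be the increment over $(k-1,k]$ of the log-likelihood ratio of $A$ to $A_0$, with both intensities computed from all events of $N$. Since the intensities are bounded below, $\xi$ is tame, and $\bar\xi=I$. For the post-change process, put $X(n)=\xi_1+\dots+\xi_n$.

\begin{lemma}\label{lem:nondeg}
We have $\inf_\Theta I>0$. Moreover, for all $A\in\Theta$, all $i$ and all $a\in\mathbb R^D$,
\[
\bar\E\,\frac{(\sum_ja_jx_{ij}(0))^2}{(1+|x(0)|)^2}\ge c|a|^2 .
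\]
\end{lemma}

\begin{proof}
Suppose that $\sum_ja_jx_{ij}(0)=0$ almost surely and that $a_l\ne0$. Add an independent one-point cluster on node $l$ at time $-s$, where $s$ has density $\varphi_{il}$. By the Mecke formula, the resulting law is absolutely continuous with respect to the stationary law. Yet the sum has changed by $a_l\varphi_{il}(s)\ne0$, a contradiction. So the displayed expectation is positive for $a\ne0$. Taking for $a$ a nonzero row of $A-A_0$ shows that $I(A)>0$.

Couple the networks for $A,A'\in\Theta$ between those for their entrywise minimum and maximum. The mean of $x_{ij}(0)$ is $((\mathrm{Id}-A)^{-1}\mu)_j$, which is continuous in $A$. So the coupled values of $x(0)$ converge in $L^1$ as $A'\to A$. They have bounded moments, so both quantities in the lemma are continuous in $A$. Compactness completes the proof.
\end{proof}

\section{First Passage of the Log-Likelihood Ratio}

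Let $\sigma(z)=\min\{n\ge0:X(n)\ge z\}$. It has finite mean by \eqref{eq:lln}. The next lemma takes the place of renewal theory. Its key point is that the history at time $\sigma(z)$ is regular, uniformly in $z$.

\begin{lemma}\label{lem:passage}
For all real $z$, $\|\sigma(z+1)-\sigma(z)\|_2\le C$. For $z\ge1$, $|\E\sigma(z)-z/I|\le Cr(z)$.
\end{lemma}

\begin{proof}
\emph{Step 1: increments are controlled by the history.} Write $R=R_{\sigma(z)}$. For $u\ge CR^2$, Lemma~\ref{lem:conc} with $q=6$ gives
\[
\PP\big(\sigma(z+1)-\sigma(z)>u\mid\HH_{\sigma(z)}\big)\le CR^{12}u^{-3}.
\]
Summing over $u$,
\begin{equation}\label{eq:inc}
\E\big(\sigma(z+1)-\sigma(z)\big)^2\le C\,\E R_{\sigma(z)}^8 .
\end{equation}

\emph{Step 2: a regular history rarely produces a late burst.} Let $\varepsilon(t)$ be the supremum, over founding nodes and $A\in\Theta$, of $\E[e^{\theta S};\ \text{the cluster lasts longer than }t]$. It is bounded and tends to zero as $t\to\infty$. If the history at $m$ is $3L$-regular, then \eqref{eq:exp} and the exponential formula give
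\[
\log\E\big[e^{\theta N(m+L,m+2L]}\mid\HH_m\big]\le C_0\theta L+C\int_0^{2L}\big(3L\psi(s)+\bar\psi(s)\big)\,\varepsilon(L-s)\,ds .
\]
The integral is $o(L)$, by dominated convergence and $r(2L)=o(L)$. For such histories, therefore,
\begin{equation}\label{eq:burst}
\PP\big(N(m+L,m+2L]>\nu L\mid\HH_m\big)\le Ce^{-L}.
\end{equation}

\emph{Step 3: the history is controlled by the increments.} Fix $z_0$ and put $U=\sup_{z\le z_0}\E[\sigma(z+1)-\sigma(z)]$. This is finite, being at most $\E\sigma(z_0+1)$. Let $z\le z_0$ and $L\ge1$. Suppose that $\sigma(z)=n$ and $R_n=L+1$, and put $m=n-2L$.

Then $N(m+L,m+2L]>\nu L$, while $N(n-s,n]\le\nu s$ for all integers $s>L$. So the history is $3L$-regular at every integer time in $[m,n]$, and $|\xi_k|\le CL^2$ at those times. If $m\ge0$, it follows that $X(m)\ge z-CL^3$, and hence
\[
\sigma(z-CL^3)\le m<\sigma(z).
\]
This event and the regularity at time $m$ are determined by $\HH_m$. Apply \eqref{eq:burst} and sum over $m\ge0$. The values $n<2L$ contribute at most $2Le^{-2L}$. We obtain
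\begin{equation}\label{eq:state}
\PP(R_{\sigma(z)}=L+1)\le2Le^{-2L}+Ce^{-L}\,\E[\sigma(z)-\sigma(z-CL^3)]\le CL^3e^{-L}(1+U).
\end{equation}
The increments of $\sigma$ are nonnegative integers. So \eqref{eq:inc} and \eqref{eq:state} give, for every $L_0\ge1$,
\[
U\le CL_0^8+C(1+U)\sum_{L>L_0}L^{11}e^{-L}.
\]
For large $L_0$ the coefficient of $U$ on the right is below $1/2$. Thus $U\le C$, independently of $z_0$. By \eqref{eq:state}, $R_{\sigma(z)}$ has bounded moments, and \eqref{eq:inc} gives the first claim.

\emph{Step 4: the mean.} Let $z\ge1$, $\sigma=\sigma(z)$ and $n=\lceil2z/I\rceil$. The overshoot satisfies $0\le X(\sigma)-z\le\xi_\sigma\le CR_\sigma^2$. By \eqref{eq:lln}, $\PP(\sigma>m)\le Cm^{-q}$ for $m\ge n$. Since $\|X(n)\|_2\le Cn$, we get
\begin{equation}\label{eq:wald}
\E(\sigma-n)^+\le C,\qquad\E X(\sigma\wedge n)=z+O(1).
\end{equation}
Lemma~\ref{lem:conc}, applied at time $0$ and at time $\sigma$, gives
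\[
\E X(n)=nI+O(r(n)),\qquad\E[X(n)-X(\sigma\wedge n)]=I\,\E(n-\sigma)^++O(r(n)).
\]
Subtracting yields $I\,\E(\sigma\wedge n)=z+O(r(z))$, which proves the second claim.
\end{proof}

Let $Y\ge0$ be any random variable, however it depends on the process. Split the interval between $z$ and $z\pm Y$ into unit steps and apply Cauchy--Schwarz to each step. This gives
\begin{equation}\label{eq:perturb}
\E|\sigma(z\pm Y)-\sigma(z)|\le C\sum_{n\ge0}\PP(Y>n)^{1/2}\le C(1+\E Y^3)^{1/2}.
\end{equation}

\section{Proof of Theorem~\ref{thm:arl}}\label{app:arl}

Fix a candidate $k$. Under $\PP_\infty(\cdot\mid\HH_k)$, the intensity after $k$ is $\lambda^{A_0,k}+g$. On $(k+j-1,k+j]$ each $g_i$ is at most $CG_j$, where $G_j=\sum_{v\le k}\psi(k+j-v)$ is nonincreasing in $j$.

Let $\PP^\circ$ be the law of the network with matrix $A_0$ started empty at $k$. Up to time $k+u$, the log-density of $\PP_\infty(\cdot\mid\HH_k)$ with respect to $\PP^\circ$ is
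\[
\sum_i\int\log\Big(1+\frac{g_i}{\lambda_i^{A_0,k}}\Big)dN^i-\sum_i\int g_i\,dt\ \le\ \sum_{j\le u}N(k+j-1,k+j]\log(1+C_1G_j).
\]
If $k$ is live at time $k+u$, summation by parts bounds this by the $\HH_k$-measurable quantity $V_u=K\sum_{j\le u}\log(1+C_1G_j)$.

Choose an integer $j_0$ with $2KC_1\bar\psi(j_0)\le\theta$. Then
\[
e^{V_u}\le(1+C_1y_k)^{Kj_0}\exp\Big(KC_1\sum_{j_0<j\le u}G_j\Big).
\]
The first factor has bounded moments. The square of the second is $\exp\sum_vw(v)$, where
\[
w(v)=2KC_1\,\mathbf 1\{v\le k\}\sum_{j_0<j\le u}\psi(k+j-v).
\]
Here $w\le\theta$ and $\int w\le Cr(u)$. So Cauchy--Schwarz and \eqref{eq:exp} give $\E_\infty e^{V_u}\le e^{Cr(u)}$.

Under $\PP^\circ$, the sequence $e^{Z_{n,k}}$ is a nonnegative supermartingale starting at one. A candidate that is live at age $u_b=\lceil K(b+K)\rceil$ has $Z\ge b$. So a candidate that ever reaches $b$ while live does so by age $u_b$. Change measure at the first such age and apply Ville's inequality:
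\begin{equation}\label{eq:one}
\PP_\infty(\text{candidate $k$ ever reaches $b$ while live})\le e^{-b}\,\E_\infty e^{V_{u_b}}\le e^{-b+Cr(b)}=:p .
\end{equation}
Thus $\PP_\infty(\Tf\le n)\le np$, and $\E_\infty\Tf\ge\sum_{n\ge0}(1-np)^+\ge1/(2p)$.

In the same way, $k$ is live at age $u$ with probability at most $e^{Cr(u)+K-u/K}\le Ce^{-u/(2K)}$. Summing over ages gives the second claim. Before the alarm, a live candidate has age less than $K(b+K)$, so it involves at most $K^2(b+K)$ events. \qed

\section{Proof of Theorem~\ref{thm:edd}}\label{app:edd}

Shift time so that $\lceil\kappa\rceil$ becomes $0$, and let $N$ be the post-change process. It is independent of $\HH_\kappa$, and the candidates $k\ge0$ depend on it alone. Let $T'$ be the first alarm raised by these candidates. The delay is at most $1+T'$, whatever the history.

Call $k\ge0$ \emph{good} if
\begin{equation}\label{eq:good}
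X(k+u)-X(k)\ge Iu/2\quad\text{and}\quad N(k-u,k+u]\le\nu'u\qquad\text{for all integers }u\ge1,
\end{equation}
where $\nu'\ge4\nu$ is a constant to be chosen.

\emph{Step 1: with probability $1-O(n^{-q})$, at least $cn$ of the candidates $k<n$ are good.} Choose $M$ with $\bar\E\min(\xi_1,M)\ge7I/8$ throughout $\Theta$, and put $V(m)=\sum_{j=1}^m(\min(\xi_j,M)-I/2)$. By \eqref{eq:lln} and \eqref{eq:exp}, with probability $1-O(n^{-q})$ we have $V(m)\ge Im/4$ and $N(-1,m]\le2\nu m$ for all $m\ge n$. Work on this event.

The function $V_*(k)=\min_{m\ge k}V(m)$ satisfies $V_*(0)\le0$ and $V_*(n)\ge In/4$. It can increase from $k$ to $k+1$ only if $V(k)=V_*(k)$, and then by at most $M$. So at least $In/(4M)$ indices $k<n$ have $V(k)=V_*(k)$. They satisfy the first condition in \eqref{eq:good}.

If $k<n$ violates the second condition at some $u$, then $u<n$, because $\nu'\ge4\nu$. By the Vitali covering lemma, all such $k$ are covered by the triples of a disjoint family of violating intervals. So their number is at most $7N(-1,2n]/\nu'\le28\nu n/\nu'$. A large $\nu'$ proves the claim.

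\emph{Step 2: good candidates stay live.} Let $k$ be good. Deleting the events up to time $k$ changes $\xi_{k+j}$ by at most
\[
C\big(1+N(k+j-1,k+j]\big)\sum_{v\le k}\psi(k+j-v).
\]
By \eqref{eq:good} and summation by parts, the last sum is at most $\nu'(\psi(j)+\bar\psi(j))$. A second summation by parts, over $j$, gives
\[
\ell^\circ_{k+u,k}(A)\ge X(k+u)-X(k)-Cr(u).
\]
Now perturb the free entries of $A$ by $\Delta\in[-c/\sqrt u,c/\sqrt u]^d$. These entries are bounded below. So the intensity at each event is multiplied by a factor $1+\zeta$, where $\zeta$ is linear in $\Delta$ and $|\zeta|\le C|\Delta|\le1/2$. There are at most $\nu'u$ events, and $\log(1+\zeta)\ge\zeta-\zeta^2$. Hence $\ell^\circ_{k+u,k}(A+\Delta)-\ell^\circ_{k+u,k}(A)$ is at least a linear function of $\Delta$ minus $C$. Integrate over the cube, using Jensen's inequality and the covering property of $\pi$:
\begin{equation}\label{eq:Zlow}
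Z_{k+u,k}\ge X(k+u)-X(k)-\tfrac d2\log u-Cr(u).
\end{equation}
No constant so far depends on $K$. The right side is at least $Iu/2-o(u)$. So there is $K_0\ge\nu'$ such that, for $K\ge K_0$, a good candidate satisfies \eqref{eq:live} forever.

\emph{Step 3: the alarm time.} Let $k^*$ be the first good candidate and $Y=\max_{0\le j\le k^*}X(j)$. By Step 1, $k^*$ has bounded moments. So does $Y\le\sum_j|\xi_j|\mathbf 1\{k^*\ge j\}$. Put $z=b+\frac d2\log u_b+Cr(u_b)$, with $C$ from \eqref{eq:Zlow}. Then $\sigma(z+Y)>k^*$.

If $\sigma(z+Y)\le k^*+u_b$, then \eqref{eq:Zlow} shows that candidate $k^*$ has reached $b$ at time $\sigma(z+Y)$. Otherwise it reached $b$ earlier, by age $u_b$. In both cases $T'\le\sigma(z+Y)$. Lemma~\ref{lem:passage} and \eqref{eq:perturb} give $\E T'\le z/I+Cr(z)$. Since $z=b+\frac d2\log b+O(r(b))$, the theorem follows. \qed

\begin{proof}[Details for Remark~\ref{rem:K}]
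A candidate that draws $K$ uses a threshold $b_K=\log\gamma+O_K(r(\log\gamma))$ for which the bound \eqref{eq:one} is at most $1/(2\gamma)$. The ARL is then at least $\gamma$. By Section~\ref{app:arl}, such a candidate has mean lifetime memory and work bounded by a constant depending on $K$. Choose the weights to make these constants summable. Given $A$, one of the $cn$ good candidates in Step 1 draws $K=\lceil K_0\rceil$, except with probability exponentially small in $n$. Apply Step 3 to the first such candidate.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:sharp}}

Let
\[
\Gamma_k(u)=\sum_i\int_k^{k+u}\big(\lambda_i^{A_0,0}-\lambda_i^{A_0,k}\big)\,dt
\]
be the null excitation that the events up to time $k$ exert on $(k,k+u]$. For every bounded integer-valued stopping time $T$,
\begin{equation}\label{eq:avg}
\E_\infty\sum_{0\le k<T}\Gamma_k(u)\le C_2\,r(u)\,\E_\infty T .
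\end{equation}
Indeed, each event contributes at most $C\int(1+\min(s,u))\psi(s)\,ds\le Cr(u)$ to the sum. By compensation, the vector $\mathbf n$ of mean counts up to $T$ satisfies $\mathbf n\le\mu\,\E_\infty T+A_0\mathbf n$. Since $A_0$ is stable, $\E_\infty N(0,T]\le C\,\E_\infty T$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replace $T$ by $\lceil T\rceil\wedge n_0$, with $n_0$ so large that the ARL is at least $\gamma/2$. The conditional delay at each integer $k<n_0$ grows by at most one. We may also replace $\Theta$ by a sub-box of small fixed diameter $\delta$. Let $\pi$ be uniform on it, and put $b=\log\gamma$ and $z=b+\frac d2\log b$.

\emph{Step 1: an inequality at the alarm time.} Define a probability $\mathbb M$ as follows. Draw an integer $\kappa$ with $\mathbb M(\kappa=k)=\PP_\infty(T>k)/\E_\infty T$. These are the weights of the integral delay in \citet{pot}. Independently draw $A\sim\pi$. Then draw the data from $\PP_{\kappa,A}(\cdot\mid T>\kappa)$. It suffices to show that $\E_{\mathbb M}[T-\kappa-z/I(A)]\ge-Cr(b)$.

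Let $\Lambda_j$ be the density of $\int\PP_{j,A'}\,\pi(dA')$ with respect to $\PP_\infty$ on $\HH_T$, and put $Q_k=\sum_{k\le j<T}\Lambda_j$. The indices $k<T$ with $Q_k\le y$ form a terminal interval. So the sum of $\Lambda_k$ over them is at most $y$, and
\[
\mathbb M(Q_\kappa\le y)=\frac1{\E_\infty T}\,\E_\infty\sum_{k<T}\Lambda_k\mathbf 1\{Q_k\le y\}\le\frac{2y}\gamma .
\]
Hence $Y_1=(b-\log Q_\kappa)^+$ has bounded moments.

\emph{Step 2: reduction to the post-change process.} Put $u_2=\lceil4b/\inf_\Theta I\rceil$ and $\Gamma=\Gamma_\kappa(u_2)$. By \eqref{eq:avg}, $\E_{\mathbb M}\Gamma\le Cr(b)$. Now measure time from $\kappa$, and write $\tau=T-\kappa$. Given $A$, the data after time $0$ form the post-change process started at $0$. The matrix $A$ and these data are jointly independent of $\Gamma$.

Put $X^{A'}(u)=\ell^\circ_{u,0}(A')$, so that $X^A=X$. Since the free entries are bounded below, $|X^{A'}(j)-X(j)|\le C\delta N(0,j]$, with $C$ independent of $\delta$.

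Let $0\le j<u\le u_2$, and consider the true log-likelihood ratio at time $u$ for a change to $A'$ at time $j$. Add the events of $(0,j]$ to its post-change intensity, and delete the events before $0$ from its null intensity. Both operations increase the logarithmic terms. Accounting for the compensators, we see that this log-likelihood ratio is at most
\[
X^{A'}(u)-X^{A'}(j)+C\sum_{0<v\le j}\bar\psi(j-v)+\Gamma .
\]
Define
\[
W(j)=X(j)-C\delta N(0,j]-C\sum_{0<v\le j}\bar\psi(j-v),\qquad Y_2=\log\sum_{j\ge0}e^{-W(j)}\ge0 .
\]
Summing over $j$ shows that, on $\{\tau\le u_2\}$,
\begin{equation}\label{eq:key}
b\le Y_1+Y_2+\Gamma+\log\int e^{X^{A'}(\tau)}\,\pi(dA').
\end{equation}
The sum in $W(j)$ is at most $C(R_j+r(j))$. So for small $\delta$, \eqref{eq:lln} gives $W(j)\ge Ij/2$ except with probability $O(j^{-q})$. The last exceptional index $j^*$ therefore has bounded moments. Since $\|W(j)\|_q\le Cj$ and $Y_2\le\log(j^*+C)+\max_{j\le j^*}|W(j)|$, the variable $Y_2$ has bounded moments too.

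\emph{Step 3: early alarms are rare.} Put $u_1=\lfloor\eta b\rfloor$ for a small constant $\eta>0$. If $\tau\le u_1$, the last term of \eqref{eq:key} is at most $\sum_{k=1}^{u_1}(|\xi_k|+CN(k-1,k])$. By \eqref{eq:lln}, this is at most $b/2$ except with probability $O(1/b)$. Then \eqref{eq:key} and Markov's inequality give
\[
\mathbb M(\tau\le u_1)\le C(1+\E_{\mathbb M}\Gamma)/b .
\]

\emph{Step 4: the cost of the free entries.} This is a Laplace bound, as in \citet{cb}. For $u\ge u_1$ and any $A'\in\Theta$, minus the second derivative of $X^{A'}(u)$ in a direction $\Delta$ is at least
\[
c\sum_i\int_{(0,u_1]}\frac{(\sum_j\Delta_{ij}x_{ij})^2}{(1+|x|)^2}\,dN^i .
\]
The coefficients of this quadratic form are sums of tame functionals. By \eqref{eq:lln} and Lemma~\ref{lem:nondeg}, the form is at least $cb|\Delta|^2$, except with probability $O(1/b)$. In that case a Gaussian integral gives, for $u_1\le u\le u_2$,
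\[
\log\int e^{X^{A'}(u)}\pi(dA')\le X(u)-\tfrac d2\log b+Y_3,\qquad Y_3=C+\frac Cb\max_{u\le u_2}|\nabla X(u)|^2 .
\]
The gradient is taken in the free entries, at $A$. Its components $\int(x_{ij}/\lambda_i)(dN^i-\lambda_i\,dt)$ are martingales whose unit increments have bounded moments. By the inequalities of Doob and Burkholder, $Y_3$ has bounded moments. If $d=0$, take $Y_3=0$.

\emph{Step 5: conclusion.} Let $Y=Y_1+Y_2+Y_3$. Outside an event of probability at most $C(1+\E_{\mathbb M}\Gamma)/b$, either $\tau>u_2$ or $X(\tau)\ge z-\Gamma-Y$. So $\tau\ge u_2\wedge\sigma(z-\Gamma-Y)$ there. Since $u_2\le Cb$, and $\E_{\mathbb M}(\sigma(z)-u_2)^+\le C$ by \eqref{eq:wald},
\[
\E_{\mathbb M}\tau\ge\E_{\mathbb M}\sigma(z-\Gamma-Y)-C(1+\E_{\mathbb M}\Gamma).
\]
By independence, the increment bound of Lemma~\ref{lem:passage} holds conditionally on $\Gamma$ and $A$. It follows that $\E_{\mathbb M}[\sigma(z)-\sigma(z-\Gamma)]\le C(1+\E_{\mathbb M}\Gamma)$, and that \eqref{eq:perturb} holds under $\mathbb M$ with $z-\Gamma$ in place of $z$. Therefore
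\begin{equation}\label{eq:final}
\E_{\mathbb M}\tau\ge\E_{\mathbb M}\sigma(z)-C(1+\E_{\mathbb M}\Gamma).
\end{equation}
Lemma~\ref{lem:passage} and $\E_{\mathbb M}\Gamma\le Cr(b)$ complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The upper bound is Corollary~\ref{cor}. For the lower bound, note that $\Gamma=0$. By \eqref{eq:final}, it suffices to show that $I\,\E\sigma\ge b+cb^{1-p}$, where $\sigma=\sigma(b)$.

The compensator of $X$ is $\int\iota(x(t))\,dt$, where $x=x_{21}$ and $\iota(x)=\kl(1+x/2,1)$ is convex and increasing. The stationary version of $x(t)$ exceeds $x(t)$ by an independent term of mean $(1+t)^{-p}$. By convexity, for $t\ge1$,
\[
I-\E\iota(x(t))\ge(1+t)^{-p}\,\E\iota'(x(t))\ge c(1+t)^{-p}.
\]
So $m(k)=\E X(k)$ satisfies $m(k)\le kI-ck^{1-p}+C$.

Let $n=\lceil2b/I\rceil$ and $\Psi_k=\E[X(n)-X(k)\mid\HH_k]=\int_k^n\E[\iota(x(t))\mid\HH_k]\,dt$. This depends only on the Poisson process on node 1. Deleting its events in $(l-1,l]$ changes $\Psi_k$ by an amount of $L^q$ norm at most $C\bar\psi(k-l)$. As in Lemma~\ref{lem:conc}, $\|\Psi_k-\E\Psi_k\|_q\le C\sqrt{r(n)}$. For large $q$, therefore,
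\[
\E\max_{k\le n}|\Psi_k-\E\Psi_k|\le Cn^{1/q}\sqrt{r(n)}=o(b^{1-p}).
\]
We have $\E\Psi_k=m(n)-m(k)$, and optional stopping gives $m(n)=\E X(\sigma\wedge n)+\E\Psi_{\sigma\wedge n}$. With \eqref{eq:wald}, this yields $\E\,m(\sigma\wedge n)=b+o(b^{1-p})$. By \eqref{eq:lln} applied to $|\xi|$, $\sigma\ge cb$ with probability tending to one. The bound on $m$ now gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:cusum}}

\begin{proof}[Proof of (a)]
Shift time as in Section~\ref{app:edd}, and take $t_0$ to be an integer valid for all kernels. For $t>\kappa$, let $g(t)$ be the null excitation due to $\HH_\kappa$, summed over nodes, and set $g=0$ before $\kappa$. Put $G=\int g$. By \eqref{eq:mrl}, $\int_{\kappa+t}^\infty g\le2^{-\lfloor t/t_0\rfloor}G$. So for $n\ge t_0$,
\[
\ell_{n,\kappa}\ge\xi_0+X(n)-H+G/2,\qquad H=\sum_{v>\kappa}f(v),\quad f=\log\Big(1+\frac g{\min_i\mu_i}\Big).
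\]
Dominate the post-change process by the stationary process $\bar N$. H\"older's inequality, stationarity and the bound $f^4\le C\sqrt g$ give
\[
\E\Big(\sum_{k-1<v\le k}f(v)\Big)^4\le\bar\E\sum_{k-1<v\le k}\bar N(v-1,v+1]^3f(v)^4\le C\int_{k-1}^kf^4\le C\Big(\int_{k-1}^kg\Big)^{1/2}.
\]
Summing the $L^4$ norms over $k$ gives $\E H^4\le C\sqrt G$. Hence $\E[((H-G/2)^+)^3]\le C$ for every history. This is immediate for $G\le1$, and for $G>1$ the expectation is at most $2\E H^4/G$.

Put $Y=|\xi_0|+(H-G/2)^++\max_{j\le t_0}|X(j)|$. Then $\sigma(b+1+Y)>t_0$, and $\Tc\le\sigma(b+1+Y)$. Apply Lemma~\ref{lem:passage} and \eqref{eq:perturb}.
\end{proof}

For the negative results we need an upper bound on the ARL.

\begin{lemma}\label{lem:arlup}
Let $T$ be an integer-valued stopping time and $u\ge1$ an integer. Suppose that $\PP_\infty(T\le k+u\mid\HH_k)\ge p$ whenever $\Gamma_k(u)\le2C_2r(u)$. Then $\E_\infty T\le2u/p$.
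\end{lemma}

\begin{proof}
By \eqref{eq:avg} applied to $T\wedge n$ and Markov's inequality,
\[
\sum_{k<n}\PP_\infty\big(T>k,\ \Gamma_k(u)\le2C_2r(u)\big)\ge\tfrac12\E_\infty(T\wedge n).
\]
The left side is at most $p^{-1}\sum_k\PP_\infty(k<T\le k+u)\le u/p$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of (b)]
Take $\mu=(1,1,m)$ with $m$ large. Let $\alpha_{21}=1/2$ both before and after the change, and let $\alpha_{23}$ change from $0$ to $1/m$. All other entries are zero. By Jensen's inequality, $I\ge\kl(5/2,3/2)>0$ for every $m$. So it suffices to show that, given $M$, we can choose $m$ such that $\DL(\Tc;A)\ge Mb$ and $\log\E_\infty\Tc\le4b$ for large $b$. Put $U=\lceil2Mb\rceil$.

\emph{Step 1: a history with almost constant excitation.} Since \eqref{eq:mrl} fails, $\bar\Phi$ is positive everywhere, and for each $n$ there is $s_n$ with $\bar\Phi(s_n+nU)>\bar\Phi(s_n)/2$. Necessarily $s_n\to\infty$. Split $[s_n,s_n+nU]$ into $n$ equal parts. We find, for every $\eta>0$, arbitrarily large $a$ with $\bar\Phi(a+U)\ge(1-\eta)\bar\Phi(a)$. Choose an integer $\kappa>a$ with $\bar\Phi(\kappa)\le\eta\bar\Phi(a)$.

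Place events on node 1 according to a Poisson process of rate $2/\bar\Phi(a)$ on $(0,\kappa-a]$. Their excitation of node 2 is $g(t)=\frac12\sum_v\varphi(t-v)$. For $t\in[\kappa,\kappa+U]$, it has mean in $[1-2\eta,1]$ and variance at most $\psi(a)$. So for small $\eta$ and large $a$, with probability at least $1/2$,
\begin{equation}\label{eq:flat}
\int_\kappa^{\kappa+U}(g-1)^2\le1 .
\end{equation}

\emph{Step 2: no alarm before $\kappa$.} Place no events on node 3. On node 2, place an independent Poisson process of rate $\rho$ on $(0,\kappa]$. These events affect no intensity. Let $g_\tau$ be the excitation of node 2 by the node-1 events up to time $\tau$. There are finitely many such functions. For $\tau<t\le\kappa$,
\[
\ell_{t,\tau}\le\int_\tau^tg_\tau\,ds-\int_{(\tau,t]}\frac{g_\tau}{1+g}\,dN^2 .
\]
Partition $(0,\kappa]$ into finitely many intervals on each of which $\int g\le1/2$. As $\rho\to\infty$, with probability tending to one, every complete interval makes a nonpositive contribution for every function $g_\tau$. At most two intervals meet $(\tau,t]$ partially. So in that case $\ell_{t,\tau}\le1$ for all $\tau<t\le\kappa$.

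The law of this history is absolutely continuous with respect to $\PP_\infty$. Hence the histories with no node-3 events, with this bound, and with \eqref{eq:flat} have positive $\PP_\infty$-probability. They satisfy $\Tc>\kappa$. Fix one, and work under $\PP_{\kappa,A}(\cdot\mid\HH_\kappa)$.

\emph{Step 3: the true candidate is slow.} After $\kappa$, the true and null intensities on node 2 differ by $x_{23}/m-g$. The variable $x_{23}(\kappa+s)/m$ has mean $1-\bar\Phi(s)$ and variance at most $\psi(0)/m$. Use $\kl(\lambda,\lambda')\le(\lambda-\lambda')^2/\lambda'$ and \eqref{eq:flat}. For every stopping time $\zeta\in[\kappa,\kappa+U]$,
\[
\E\ell_{\zeta,\kappa}\le\E\int_\kappa^{\kappa+U}(x_{23}/m-g)^2\le2\psi(0)U/m+o(U).
\]
The negative part of $\ell_{\zeta,\kappa}$ has mean at most $\E e^{-\ell_{\zeta,\kappa}}\le1$. Take $m\ge64M\psi(0)$. By Markov's inequality, for large $b$, the probability that $\ell_{t,\kappa}$ reaches $b/2$ by time $\kappa+U$ is at most $1/4$.

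\emph{Step 4: the other candidates are also slow.} The statistic $\ell_{t,\tau}$ is nonincreasing in $\tau$ between events, as in Lemma~3.1 of \citet{wang}. So among $\tau>\kappa$ we need only consider the post-change event times $t_j$. With probability $1-o(1)$ there are at most $b^2$ of them by time $\kappa+U$. Each process $\exp(\ell_{t,t_j}-\ell_{t,\kappa})$, $t\ge\kappa$, is a likelihood ratio with respect to the true law and starts at one. By Ville's inequality, with probability $1-o(1)$ none of them exceeds $e^{b/4}$.

For $\tau<\kappa\le t$ we have $\ell_{t,\tau}=\ell_{\kappa,\tau}+\ell_{t,\kappa}+J_t(g-g_\tau)$, where
\[
J_t(f)=\int_{(\kappa,t]}\log\Big(1+\frac f{\lambda_2^{A,\kappa}}\Big)dN^2-\int_\kappa^tf .
\]
The functions $f=g-g_\tau$ are totally ordered, and $\int_\kappa^{\kappa+U}f\le2U$ by \eqref{eq:flat}. Group them by the integer part of this integral. If $f^+$ is the largest function in the group of $f$, then $J_t(f)\le J_t(f^+)+1$ for $t\le\kappa+U$. Each $e^{J_t(f^+)}$ is again a likelihood ratio starting at one, and there are at most $2U+1$ groups. So with probability $1-o(1)$, every $J_t(f)$ stays below $b/4+1$.

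Together with Step 3, this shows that with probability at least $1/2$ the CUSUM statistic stays below $3b/4+2<b$ until time $\kappa+U$. Thus $\DL(\Tc;A)\ge U/2\ge Mb$.

\emph{Step 5: the ARL.} Let $u=\lceil2b/I\rceil$, and suppose that $\Gamma_k(u)\le2C_2r(u)$. Under $\PP_{k,A}(\cdot\mid\HH_k)$, the mean of $|\ell_{k+u,k}-\ell^\circ_{k+u,k}(A)|$ is at most $C\Gamma_k(u)=o(b)$. So by \eqref{eq:lln}, $b<\ell_{k+u,k}\le3b$ with probability at least $1/2$ for large $b$. A change of measure gives $\PP_\infty(\Tc\le k+u\mid\HH_k)\ge e^{-3b}/2$. By Lemma~\ref{lem:arlup}, $\E_\infty\Tc\le4ue^{3b}\le e^{4b}$ for large $b$.
\end{proof}

\section{Proof of Theorem~\ref{thm:trunc}}

Take $\mu=(1,1)$. Let $\alpha_{11}=\alpha_{21}=1/2$ and $\alpha_{12}=0$ both before and after the change, and let $\alpha_{22}$ change from $0$ to $1/2$. Put $h=\min(B,1)$, $u=\lceil B\rceil+2$ and $n=\lceil2b/\log b\rceil$. Consider the event $E$ that the only events in $(k,k+u]$ are $n$ events on node 1 in $(k,k+1]$ and $n$ events on node 2 in $(k+u-h,k+u]$.

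On $E$, the true null intensity is at least $j/(2e)$ at the $j$th node-1 event, and at least $ne^{-u}/2$ at each node-2 event. The total integrated intensity is at most $2u+\Gamma_k(u)+n$. Integrate the density over the ordered event times. Whenever $\Gamma_k(u)\le2C_2r(u)$, this gives
\[
\PP_\infty(E\mid\HH_k)\ge(2e)^{-n}\,\frac{(nhe^{-u}/2)^n}{n!}\,e^{-2u-\Gamma_k(u)-n}\ge e^{-Cn}.
\]
After time $k+u-h$, all node-1 events lie beyond the truncation lag. So the truncated null intensity on node 2 equals one. For the candidate $\tau=k+u-h$, the truncated post-change intensity at the $j$th node-2 event is at least $j/(2e)$. The statistic at time $k+u$ is therefore at least $\log n!-Cn$, which exceeds $b$ for large $b$. Lemma~\ref{lem:arlup} gives $\log\E_\infty T_B\le Cb/\log b$.

For the delay, note that up to time $t$ the statistic never exceeds
\[
\sum_i\int_{(0,t]}\log\lambda_i^{A,0}\,dN^i+\sum_i\int_0^t\lambda_i^{A_0,0}\,ds .
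\]
This quantity is nonnegative and has mean at most $Ct$ under $\PP_{0,A}$. By Markov's inequality, $\PP_{0,A}(T_B\le b/(2C))\le1/2$, and so $\E_{0,A}T_B\ge b/(4C)$. Finally, $\log\gamma\le Cb/\log b$ implies $b\ge c\log\gamma\,\log\log\gamma$. \qed

\end{document}
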